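\documentclass[12pt,draftcls,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\textnormal{E}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bR}{\beta_{\textnormal{R}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Privacy Limits against a Hypothesis Testing Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A management unit (MU) causally modifies an i.i.d. data sequence, within an expected distortion budget, to hide from an informed adversary (AD) which of two distributions generated it. Li, Oechtering, and G\"{u}nd\"{u}z expressed the optimal type II error exponent as a multi-letter divergence rate when the type I level $\varepsilon$ tends to one. Here the exponent is determined in single-letter form for every $\varepsilon$ and every feasible budget. The strong converse fails in general. For finite distortion measures, the divergence rate is zero at every budget above the minimum. The limit of the type II probability of error itself is then determined for an AD that may randomize. For almost every model with finite distortion, every budget above the minimum, and all but finitely many $\varepsilon$, the second-order behavior is also found: the correction to the limit is either $O(1/n)$, or of order $n^{-1/2}$ with a coefficient given exactly by a Brownian stopping problem. The exponent and the limiting error probability of a Bayesian AD are obtained as well. Lastly, the limits are evaluated in closed form for a smart meter with a renewable energy source.
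\end{abstract}

\section{Introduction}
Data released for a legitimate purpose often reveals more than its owner intends. Meter readings sent for billing, for example, can show whether a house is occupied. Li, Oechtering, and G\"{u}nd\"{u}z \cite{log} measure such leakage by the errors of an adversary (AD) who tests a private binary hypothesis. A management unit (MU) may alter the data online, with expected distortion at most $s$ per slot. Let $\beta(n,\varepsilon,s)$ be the largest type II probability of error that the MU can force over $n$ slots at type I level $\varepsilon$. Their main result \cite[Theorem 1]{log} is
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\frac1{\beta(n,\varepsilon,s)}\le\theta(s)\le\lim_{\varepsilon'\to1}\liminf_{n\to\infty}\frac1n\log\frac1{\beta(n,\varepsilon',s)},
\label{eq:source}
\end{equation}
where $\theta(s)$ is an infimum of normalized Kullback-Leibler divergences over all horizons and policies. They obtain a similar Chernoff information rate $\mu(s)$ for a Bayesian AD, and single-letter formulas only for memoryless policies. The later treatments \cite{lo,survey} also give multi-letter expressions or restrict the policy. To our knowledge, neither the two rates nor the exponent at a fixed $\varepsilon$ has been determined.

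The closest related results concern adversarial detection. Barni and Tondi \cite{bt} identified an optimal transport cost as the distortion at which two sources become indistinguishable. Tondi, Merhav, and Barni \cite{tmb} found the exponents when the attacker acts under both hypotheses. Brand\~{a}o, Harrow, Lee, and Peres \cite{bhlp} found the exponents when each sample is drawn from an adaptively chosen member of a convex set. Gao \emph{et al.} \cite{gao} treat testing between Wasserstein balls by convex programming, and Yu \cite{yu} proves limit theorems for the excess cost of couplings of product distributions. These results do not settle the present problem, for three reasons: i) the budget here holds in expectation, whereas it holds for every sequence in \cite{bt,tmb}; ii) it can be moved between slots and between histories, whereas the sets in \cite{bhlp} are fixed; iii) the MU is causal, whereas the couplings in \cite{gao,yu} are not.

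We first show that the exponent exists for every $\varepsilon$ and equals $\Phi(1/\varepsilon)$, where $\Phi$ is a single-letter convex function, and that $\theta(s)=\Phi(1)$ (Theorem \ref{th:exp}). This recovers (\ref{eq:source}) and shows that the limit $\varepsilon'\to1$ cannot be removed from it. It also shows that $\theta(s)=0$ whenever the distortion measure is finite and the budget is above its minimum. Privacy is then described by the error probability rather than by its exponent. For an AD that may randomize, we find the limit of this probability (Theorem \ref{th:lim}) and its second-order term (Theorem \ref{th:second}). Under a mild condition, the MU attains these limits without knowing the hypothesis (Theorem \ref{th:unaware}). The Bayesian problem is treated in Theorem \ref{th:bayes}, and the results are then applied to the smart meter model of \cite{log}.

Several ingredients are known from other problems. Spending an expected budget on only part of the probability space defeats the strong converse in channel coding \cite{kv} and in distributed testing \cite{sw}; see \cite{bsw} for recent work on expected constraints. Conditioning on an event and applying Pinsker's inequality is Marton's argument \cite{marton}. A truncated Gaussian mean appears as a second-order term in \cite{kpv}. In our problem, causality turns this truncation into optimal stopping.

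In the following, logarithms are natural, $r^n$ is the $n$-fold product of a pmf $r$, $\ip fr=\sum_yf(y)r(y)$, and $a^+=\max\{a,0\}$. Inequalities between vectors or pmfs hold pointwise. We write $\D(\cdot\|\cdot)$ for Kullback-Leibler divergence and $\textnormal{C}(\cdot,\cdot)$ for Chernoff information. A supremum of non-negative numbers over the empty set is zero.

\section{System Model}
We use the model of \cite{log}. Under hypothesis $h_j$, $j\in\{0,1\}$, which has prior probability $p_j>0$, the data $X_1,X_2,\dots$ is i.i.d. with pmf $P_j$ on a finite alphabet $\mathcal X$, where $0<\D(P_0\|P_1)<\infty$. A policy is a sequence of kernels $p_{Y_i|X^i,Y^{i-1},H}$ with a finite output alphabet $\mathcal Y$. It is \emph{admissible} if
\begin{equation}
\E\Big[\frac1n\sum_{i=1}^nd(X_i,Y_i)\,\Big|\,h_j\Big]\le s,\quad j=0,1.
\label{eq:budget}
\end{equation}
The AD observes $Y^n$ and knows its pmf $Q_j$ under each $h_j$. We write $q_{j,i}\triangleq Q_j(\cdot|Y^{i-1})$ for the conditional pmf of $Y_i$.

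Equivalently, a policy specifies for each $j$ a law of $(X^n,Y^n)$ under which $X_i$ has conditional pmf $P_j$ given $(X^{i-1},Y^{i-1})$. This property is preserved under mixtures. The model therefore already allows the MU to use private random variables drawn before the first slot.

We let $d$ take values in $[0,\infty]$, so that forbidden pairs, as in the smart meter problem, are covered. For each $x$, fix a minimizer $y^*(x)$ of $d(x,\cdot)$, and assume that the minimum is finite. Let $\bar P_j$ be the pmf of $y^*(X)$ under $h_j$, and let $m_j\triangleq\E[d(X,y^*(X))|h_j]$. Admissible policies exist exactly when $s\ge\max\{m_0,m_1\}$. Such an $s$ is fixed throughout. Define
\begin{equation*}
d_j(x,y)\triangleq\frac{d(x,y)-d(x,y^*(x))}{s-m_j},
\end{equation*}
with $0/0=0$ and $a/0=\infty$ for $a>0$. Then (\ref{eq:budget}) reads $\E[\sum_id_j(X_i,Y_i)|h_j]\le n$. For a pmf $r$ on $\mathcal Y$, define the transport costs and their domains
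\begin{equation*}
c_j(r)\triangleq\min\{\E[d_j(X,Y)]:X\sim P_j,\ Y\sim r\},\qquad\Q_j\triangleq\{r:c_j(r)<\infty\},
\end{equation*}
and write $c=(c_0,c_1)$. Each $\Q_j$ is a polytope on which $c_j$ is convex and piecewise linear, and $c_j(\bar P_j)=0$.

\begin{lemma}
\label{lem:policy}
A pair $(Q_0,Q_1)$ results from an admissible policy if and only if $\E_{Q_j}[\sum_ic_j(q_{j,i})]\le n$ for $j=0,1$.
\end{lemma}

\begin{IEEEproof}
Given $Y^{i-1}$ and $h_j$, the pair $(X_i,Y_i)$ couples $P_j$ and $q_{j,i}$. This proves necessity. For sufficiency, draw $Y_i$ given $X_i$ from an optimal coupling of $P_j$ and $q_{j,i}$, and output $y^*(X_i)$ if $X_i$ or $Y^{i-1}$ has probability zero under $h_j$.
\end{IEEEproof}

We call the policy in this proof \emph{canonical}. We will also use the following observation. If $\max\{1,c_j(r)\}\le a<\infty$, then by tossing one coin before the first slot, the MU can produce under $h_j$, within its budget, the pmf
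\begin{equation}
M_j(r,a)\triangleq\frac1a\,r^n+\Big(1-\frac1a\Big)\bar P_j^n.
\label{eq:mix}
\end{equation}

\section{Optimal Data Management against a Neyman-Pearson Hypothesis Testing Adversary}
The quantities in (\ref{eq:source}) are
\begin{equation*}
\beta(n,\varepsilon,s)\triangleq\sup\min_{\mathcal A\subseteq\mathcal Y^n}\{Q_1(\mathcal A):Q_0(\mathcal A^c)\le\varepsilon\},\qquad\theta(s)\triangleq\inf_n\inf\frac1n\D(Q_0\|Q_1),
\end{equation*}
where the unlabeled supremum and infimum run over admissible $n$-slot policies. We define $\bR(n,\varepsilon,s)$ in the same way for an AD that may use randomized tests, so that $\bR\le\beta$.

For $u\ge0$, let
\begin{equation*}
\Phi(u)\triangleq\min\{\D(r\|q):c_0(r)\le u,\ q\in\Q_1\}.
\end{equation*}
This function is convex and non-increasing. It is finite because $\Phi(0)\le\D(\bar P_0\|\bar P_1)\le\D(P_0\|P_1)$. Hence it is continuous on $(0,\infty)$.

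Let $T$ be the type of $Y^n$, and let $J_j(r)\triangleq\min_{q\in\Q_j}\D(r\|q)$. The next lemma uses a supermartingale argument of the kind in \cite{bhlp}.

\begin{lemma}
\label{lem:type}
Every admissible policy satisfies $Q_j(T=r)\le e^{-nJ_j(r)}$ for all $r$ and $j$.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:policy}, $q_{j,i}\in\Q_j$ almost surely under $h_j$. If $J_j(r)=\infty$, then by convexity some letter in the support of $r$ has probability zero under every member of $\Q_j$, so $Q_j(T=r)=0$.

Otherwise, let $q^*$ attain $J_j(r)$. Put $f=r/q^*$ on the support of $r$ and $f=0$ elsewhere. The derivative of $\D(r\|\cdot)$ at $q^*$ toward any $q\in\Q_j$ is $1-\ip fq$, and it is non-negative. Hence $\E_{Q_j}[\prod_if(Y_i)]\le1$. The product equals $e^{nJ_j(r)}$ on $\{T=r\}$.
\end{IEEEproof}

\begin{theorem}
\label{th:exp}
For every feasible $s$ and every $\varepsilon\in(0,1)$,
\begin{equation}
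\lim_{n\to\infty}\frac1n\log\frac1{\beta(n,\varepsilon,s)}=\lim_{n\to\infty}\frac1n\log\frac1{\bR(n,\varepsilon,s)}=\Phi(1/\varepsilon).
\label{eq:exp}
\end{equation}
Moreover, $\theta(s)=\Phi(1)$.
\end{theorem}

\begin{IEEEproof}
Let $1\le u<1/\varepsilon$, let $(r,q)$ attain $\Phi(u)$, and put $v=\max\{1,c_1(q)\}$. Take $Q_0=M_0(r,u)$ and $Q_1=M_1(q,v)$. A test of level $\varepsilon$ accepts $h_0$ with probability at least $1-u\varepsilon>0$ under $r^n$. For any $\delta>0$, its type II probability of error is therefore at least
\begin{equation*}
\frac1v\,e^{-n(\Phi(u)+\delta)}\Big(1-u\varepsilon-r^n\Big\{\log\frac{r^n}{q^n}>n(\Phi(u)+\delta)\Big\}\Big).
\end{equation*}
The last probability tends to zero by the law of large numbers. Letting $\delta\downarrow0$ and $u\uparrow1/\varepsilon$ gives $\limsup_n\frac1n\log\frac1{\bR}\le\Phi(1/\varepsilon)$.

Now let $u>1/\varepsilon$, and let $\mathcal G_\delta$ be the set of pmfs within Euclidean distance $\delta$ of $\{c_0\le u\}$. Let the AD accept $h_0$ when $T\in\mathcal G_\delta$. For any admissible policy, put $\bar q=\frac1n\sum_iq_{0,i}$. Lemma \ref{lem:policy} and convexity give $\E_{Q_0}[c_0(\bar q)]\le1$. Orthogonality of martingale increments gives $\E_{Q_0}\|T-\bar q\|_2^2\le1/n$. The type I probability of error is thus at most $1/u+1/(n\delta^2)$, which is below $\varepsilon$ for large $n$. By Lemma \ref{lem:type}, for these $n$,
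\begin{equation*}
\beta(n,\varepsilon,s)\le(n+1)^{|\mathcal Y|}\exp\Big(-n\min_{\mathcal G_\delta}J_1\Big).
\end{equation*}
By compactness and lower semicontinuity, the minimum tends to $\Phi(u)$ as $\delta\downarrow0$. Letting $u\downarrow1/\varepsilon$ proves (\ref{eq:exp}).

For an admissible policy with $\D(Q_0\|Q_1)<\infty$, the chain rule, Lemma \ref{lem:policy}, and Jensen's inequality give
\begin{equation*}
\D(Q_0\|Q_1)=\E_{Q_0}\sum_i\D(q_{0,i}\|q_{1,i})\ge\E_{Q_0}\sum_i\Phi(c_0(q_{0,i}))\ge n\Phi(1).
\end{equation*}
The policy of the first paragraph with $u=1$ has $\D(Q_0\|Q_1)\le n\Phi(1)+\log v$. Hence $\theta(s)=\Phi(1)$.
\end{IEEEproof}

If $d_1$ is finite, then $\Q_1$ contains every pmf. This gives the following corollary.

\begin{corollary}
If $d$ is finite and $s>m_1$, then $\theta(s)=0$, and the exponent is zero for every $\varepsilon$.
\end{corollary}

\begin{remark}
The strong converse can fail even for finite $d$. Take $\mathcal X=\mathcal Y=\{0,1\}$, $d(x,y)=x+2|x-y|$, and $0<P_0(1)<P_1(1)=s<1$. Then $\Q_1=\{P_1\}$ and $c_0(P_1)=2$. The exponent is zero for $\varepsilon\le1/2$ and positive for $\varepsilon>1/2$. In Section \ref{sec:meter}, such a failure occurs on a whole interval of budgets.
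\end{remark}

We next study the probability of error itself. At this precision the MU can exploit an AD that is forbidden to randomize: a constant output, if affordable, gives $\beta=1$, although a coin toss achieves $1-\varepsilon$. A privacy guarantee should not rest on such a prohibition. The exact results below are therefore stated for $\bR$, and for $\beta$ they are lower bounds.

\subsection{Limiting Probability of Error}
Define the planar polyhedra
\begin{equation*}
\K\triangleq\{w=(w_0,w_1)\in\mathbb R^2:w\ge c(r)\textnormal{ for some }r\},\qquad\K^+\triangleq\K\cap[1,\infty)^2,
\end{equation*}
and the value
\begin{equation}
B\triangleq\max_{w\in\K^+}\frac{(1-\varepsilon w_0)^+}{w_1}.
\label{eq:B}
\end{equation}
It is computed by a linear-fractional program in $w$ and two single-letter couplings. As an $n$-slot counterpart of $\K^+$, let $\K_n$ be the set of $w\in[1,\infty)^2$ such that some admissible policy and some pmf $S$ on $\mathcal Y^n$ satisfy
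\begin{equation}
S\le w_0Q_0,\qquad S\le w_1Q_1.
\label{eq:common}
\end{equation}

\begin{lemma}
\label{lem:common}
$\bR(n,\varepsilon,s)=\sup_{w\in\K_n}(1-\varepsilon w_0)^+/w_1$.
\end{lemma}

\begin{IEEEproof}
Under (\ref{eq:common}), a test of level $\varepsilon$ accepts $h_0$ with probability at least $1-\varepsilon w_0$ under $S$, and hence at least $(1-\varepsilon w_0)/w_1$ under $Q_1$.

Conversely, by linear programming duality, the minimal type II probability of error for $(Q_0,Q_1)$ equals $b-\eta\varepsilon$ for some $\eta\ge0$, where $b=\sum_{y^n}\min\{\eta Q_0,Q_1\}$. If it is positive, take $S=\min\{\eta Q_0,Q_1\}/b$ and $w=(\eta/b,1/b)$. Then (\ref{eq:common}) holds and $(1-\varepsilon w_0)/w_1=b-\eta\varepsilon$.
\end{IEEEproof}

\begin{lemma}
\label{lem:region}
For every $n$, $\K^+\subseteq\K_n$. Every finite limit point of a sequence $w(n)\in\K_n$ lies in $\K^+$. If $d_0,d_1\le\Delta<\infty$, then $\big(1+\frac{\Delta}{2\sqrt n}\big)\K_n\subseteq\K^+$.
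\end{lemma}

\begin{IEEEproof}
If $w\in\K^+$ and $w\ge c(r)$, take $S=r^n$ and $Q_j=M_j(r,w_j)$. This proves the first claim.

Let $w\in\K_n$. Reweight the law of $(X^n,Y^n)$ under $h_j$ by the density $S(Y^n)/Q_j(Y^n)\le w_j$. Let $\pi_j$ be the average over $i$ of the resulting laws of $(X_i,Y_i)$. Since $Y^n$ now has pmf $S$ for both $j$, the pmfs $\pi_0$ and $\pi_1$ have the same $Y$-marginal $r$. Writing $P_j'$ for their $X$-marginals, we have
\begin{equation*}
\E_{\pi_j}[d_j]\le w_j,\qquad n\D(P_j'\|P_j)\le\log w_j.
\end{equation*}
The second bound uses convexity of divergence and its superadditivity relative to a product measure. Along a subsequence on which $w(n)$, $\pi_0$, and $\pi_1$ converge, the limits of the $\pi_j$ couple $P_j$ to a common pmf. Lower semicontinuity of $\pi\mapsto\E_\pi[d_j]$ proves the second claim.

If $d_j\le\Delta$, a maximal coupling of $P_j'$ and $P_j$ and Pinsker's inequality give
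\begin{equation*}
c_j(r)\le w_j+\Delta\sqrt{\frac{\log w_j}{2n}}\le w_j\Big(1+\frac\Delta{2\sqrt n}\Big),
\end{equation*}
because $\log a\le a^2/2$.
\end{IEEEproof}

\begin{theorem}
\label{th:lim}
For every feasible $s$ and every $\varepsilon\in(0,1)$, we have $\bR(n,\varepsilon,s)\ge B$ for all $n$, and
\begin{equation}
\lim_{n\to\infty}\bR(n,\varepsilon,s)=B.
\label{eq:lim}
\end{equation}
If $d_0,d_1\le\Delta<\infty$, then also $\bR(n,\varepsilon,s)\le B+\Delta/(2\sqrt n)$ for all $n$.
\end{theorem}

\begin{IEEEproof}
The lower bound follows from Lemma \ref{lem:common} and $\K^+\subseteq\K_n$. If $\bR$ has a positive limit along a subsequence, then nearly optimal points $w(n)$ in Lemma \ref{lem:common} are bounded along it. Lemma \ref{lem:region} shows that this limit is at most $B$. Finally, with $\delta=\Delta/(2\sqrt n)$, every $w\in\K_n$ satisfies
\begin{equation*}
B\ge\frac{1-\varepsilon(1+\delta)w_0}{(1+\delta)w_1}\ge\frac{1-\varepsilon w_0}{w_1}-\delta.
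\end{equation*}
\end{IEEEproof}

\begin{corollary}
\label{cor:metric}
Let $d$ be a metric on $\mathcal Y\supseteq\mathcal X$, and let $W$ be the corresponding Wasserstein-1 distance between $P_0$ and $P_1$. For $0<s<W/2$ and $k=W/s-1$,
\begin{equation*}
B=\max\{1-k\varepsilon,\ (1-\varepsilon)/k\}.
\end{equation*}
The single policy $Q_j=(1-\frac sW)P_j^n+\frac sWP_{1-j}^n$ is asymptotically optimal for all $\varepsilon$.
\end{corollary}

\begin{IEEEproof}
The triangle inequality gives $c_0+c_1\ge W/s$, with equality on mixtures of $P_0$ and $P_1$. So the vertices of $\K^+$ are $(1,k)$ and $(k,1)$, and (\ref{eq:B}) is attained at one of them. The stated policy has the form (\ref{eq:mix}). It satisfies (\ref{eq:common}) at these two vertices with $S=Q_0$ and $S=Q_1$, respectively.
\end{IEEEproof}

This policy is Warner's randomized response \cite{warner}, applied once to the hypothesis.

\subsection{Second-Order Privacy Performance}
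We call the model \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] The measure $d$ is finite, $s>\max\{m_0,m_1\}$, both $P_j$ have full support, and each $d(x,\cdot)$ has a unique minimizer.
\item[(R2)] For each $j$, there is $g_j:\mathcal Y\to\mathbb R$ with $c_{1-j}(r)=\ip{g_j}r$ for all pmfs $r$ near $\bar P_j$.
\end{itemize}
Given (R1), condition (R2) holds whenever $P_0(\mathcal A)\ne P_1(\mathcal A')$ for all nonempty proper subsets $\mathcal A,\mathcal A'$ of $\mathcal X$, as shown in the appendix. Thus Lebesgue-almost every $(P_0,P_1,d)$ with finite $d$ is regular for all $s>\max\{m_0,m_1\}$. Put
\begin{equation*}
W_j\triangleq c_{1-j}(\bar P_j),\qquad\sigma_j^2\triangleq\textnormal{Var}_{\bar P_j}(g_j),\qquad z^j\triangleq c(\bar P_j).
\end{equation*}

If $(1,1)\in\K$, then $\bR=1-\varepsilon$ for every $n$. Assume therefore that $(1,1)\notin\K$. The minimal points of $\K$ form a convex polygonal line from $z^0=(0,W_0)$ to $z^1=(W_1,0)$, which we call the \emph{frontier}. The vertices of $\K^+$ are the two points where the frontier crosses $w_0=1$ and $w_1=1$, and the corners between them. In particular, $B>0$.

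The maximizers in (\ref{eq:B}) are the points of $\K^+$ on the line $\varepsilon w_0+Bw_1=1$. An edge of $\K^+$ lies on such a line for at most one $\varepsilon$. So for all but finitely many $\varepsilon$, the maximizer is a single vertex $w^*$. We say that \emph{waiting occurs under $h_j$} if $w^*_{1-j}=1$ and $w^*$ lies in the relative interior of the frontier edge that ends at $z^j$. This happens for at most one $j$. In that case, let $z'$ be the other end of the edge, and define $t\in(0,1)$ by
\begin{equation}
w^*=tz^j+(1-t)z'.
\label{eq:t}
\end{equation}

Finally, let $Z$ be a standard Brownian motion whose filtration also contains an independent uniform variable at time zero. For $b,t\in(0,1)$, define
\begin{equation}
\Gamma(b,t)\triangleq\sup\big\{\E[Z_\tau\ind_\Ev]:\Pr(\Ev)=b,\ \E[\tau|\Ev]=t\big\},
\label{eq:Gamma}
\end{equation}
where $\tau\le1$ is a stopping time and $\Ev$ is an event determined by time $\tau$. Taking $\tau=t$ and an upper tail event of $Z_t$ shows that $\Gamma(b,t)>0$.

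\begin{theorem}
\label{th:second}
Suppose that the model is regular, $(1,1)\notin\K$, and the maximizer $w^*$ in (\ref{eq:B}) is unique.
\begin{itemize}
\item[(i)] If waiting occurs under $h_j$, then $\sigma_j>0$ and
\begin{equation*}
\bR(n,\varepsilon,s)=B+\frac{a_j\,\sigma_j\,\Gamma(1/w_j^*,t)}{(W_j-1)\sqrt n}+o(n^{-1/2}),
\end{equation*}
where $a_0=\varepsilon(w_0^*)^2$ and $a_1=1-\varepsilon$.
\item[(ii)] Otherwise, $\bR(n,\varepsilon,s)=B+O(1/n)$.
\end{itemize}
\end{theorem}

The proof is given in the appendix. In case (i), the MU does not toss the coin of (\ref{eq:mix}) under $h_j$. It outputs $y^*(X_i)$, at no cost, and watches a random walk that measures how cheaply this output could be imitated under the other hypothesis. It starts to spend its budget only on favorable paths. The converse shows that no other causal policy gains more at this order.

\begin{remark}
Consider Corollary \ref{cor:metric} with Hamming distortion on $\mathcal Y=\mathcal X$, full supports, and $P_0(x)\ne P_1(x)$ for all $x$. Put $\mathcal A=\{x:P_1(x)>P_0(x)\}$, so that $W=P_1(\mathcal A)-P_0(\mathcal A)$. For $\varepsilon>s/W$, waiting occurs under $h_1$, and
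\begin{equation*}
\bR(n,\varepsilon,s)=\frac{1-\varepsilon}{W-s}\left(s+\sqrt{\frac{P_1(\mathcal A)P_1(\mathcal A^c)}n}\;\Gamma\Big(\frac s{W-s},\frac sW\Big)\right)+o(n^{-1/2}).
\end{equation*}
In particular, the order $n^{-1/2}$ in Theorem \ref{th:lim} cannot be improved.
\end{remark}

\subsection{Hypothesis-Unaware Policies}
A policy is hypothesis-unaware if its kernels do not depend on $H$. In \cite[Theorem 3]{log}, a short learning phase is used to show that such policies do at least as well as memoryless hypothesis-aware ones, in exponent and as $\varepsilon\to1$. Combined with an initial coin toss, the same learning phase matches the best unrestricted policy.

\begin{theorem}
\label{th:unaware}
Suppose that $s>\max\{m_0,m_1\}$ and that some $y_0$ has $d(x,y_0)<\infty$ for all $x$. If the MU is restricted to hypothesis-unaware policies, then (\ref{eq:exp}) and (\ref{eq:lim}) remain valid. So does Theorem \ref{th:second}, with $O(1/n)$ replaced by $O(n^{-1}\log n)$.
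\end{theorem}

\begin{IEEEproof}
By Hoeffding's inequality, $\ell=O(\log n)$ samples give an estimate $\hat H$ that errs with probability at most $1/n$ under each hypothesis. Let $\Delta$ be the largest finite value of $d_0$ and $d_1$, and put $\delta=(\ell+1)\Delta/n$. Take any admissible canonical policy on $n-\ell$ slots, with output pmfs $Q_0,Q_1$. It never uses a forbidden pair, whatever its input.

Let the MU output $y_0$ in the first $\ell$ slots and form $\hat H$. In the remaining slots, it runs the given policy for $\hat H$ with probability $1-\delta$, and outputs $y^*(X_i)$ otherwise. Under $h_j$, the expected sum of $d_j$ is at most $\ell\Delta+\Delta+(1-\delta)n=n$. After the constant prefix, the output pmf is at least $(1-\eta)Q_j$, where $\eta=\delta+1/n$. The optimal type II probability of error for unaware policies therefore lies between
\begin{equation*}
(1-\eta)\,\bR\Big(n-\ell,\frac\varepsilon{1-\eta},s\Big)
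\end{equation*}
and its unrestricted value. Monotonicity in $\varepsilon$ and continuity of $\Phi$ give (\ref{eq:exp}). By Lemma \ref{lem:common}, the displayed quantity is at least $\bR(n-\ell,\varepsilon,s)-\eta$, which gives the other claims.
\end{IEEEproof}

\section{Optimal Data Management against a Bayesian Hypothesis Testing Adversary}
The largest error probability that the MU can force on a Bayesian AD is
\begin{equation*}
\alpha(n,s)\triangleq\sup\sum_{y^n}\min\{p_0Q_0(y^n),p_1Q_1(y^n)\}.
\end{equation*}
By \cite[Theorem 4]{log}, $\frac1n\log\frac1{\alpha(n,s)}$ converges to $\mu(s)\triangleq\inf_n\inf\frac1n\textnormal{C}(Q_0,Q_1)$. The next theorem evaluates this rate and the limit of $\alpha(n,s)$. Let
\begin{equation*}
A\triangleq\max_{w\in\K^+}\min\{p_0/w_0,\ p_1/w_1\}.
\end{equation*}

\begin{theorem}
\label{th:bayes}
For every feasible $s$,
\begin{equation*}
\mu(s)=\inf_{r\in\Q_0,\,q\in\Q_1}\textnormal{C}(r,q),\qquad\lim_{n\to\infty}\alpha(n,s)=A.
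\end{equation*}
If $d_0,d_1\le\Delta<\infty$, then $\mu(s)=0$ and $0<A\le\alpha(n,s)\le\big(1+\frac\Delta{2\sqrt n}\big)A$ for all $n$. Under the assumptions of Theorem \ref{th:unaware}, hypothesis-unaware policies attain the same exponent and limit.
\end{theorem}

\begin{IEEEproof}
For $r\in\Q_0$ and $q\in\Q_1$, the mixtures (\ref{eq:mix}) dominate fixed positive multiples of $r^n$ and $q^n$. Chernoff's theorem \cite[Theorem 11.9.1]{cover} states that the Bayesian error exponent for testing $r^n$ against $q^n$ is $\textnormal{C}(r,q)$. Hence $\mu(s)\le\textnormal{C}(r,q)$.

Conversely, let the AD accept $h_0$ when $J_0(T)\le J_1(T)$. By Lemma \ref{lem:type}, both of its errors are at most $(n+1)^{|\mathcal Y|}\exp(-n\min_\pi\max_jJ_j(\pi))$, where $\pi$ ranges over pmfs on $\mathcal Y$. For $0<\tau<1$, the log-sum inequality gives
\begin{equation*}
\tau\D(\pi\|r)+(1-\tau)\D(\pi\|q)\ge-\log\sum_yr(y)^\tau q(y)^{1-\tau}.
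\end{equation*}
Thus $\max\{\D(\pi\|r),\D(\pi\|q)\}\ge\textnormal{C}(r,q)$, which proves the formula for $\mu(s)$.

Under (\ref{eq:common}), the error probability is at least $\min_jp_j/w_j$. Conversely, a policy with error probability $b>0$ satisfies (\ref{eq:common}) with $S=\min\{p_0Q_0,p_1Q_1\}/b$ and $w_j=p_j/b$. So $\alpha(n,s)=\sup_{w\in\K_n}\min_jp_j/w_j$, and Lemma \ref{lem:region} gives the limit and the bounds. The policy in the proof of Theorem \ref{th:unaware} shows that the optimum over unaware policies is at least $(1-\eta)\alpha(n-\ell,s)$, which gives the last claim.
\end{IEEEproof}

\begin{remark}
For a metric distortion and $s>0$, the description of $\K$ in the proof of Corollary \ref{cor:metric} gives $A=\min\{p_0,p_1,s/W\}$.
\end{remark}

\section{Application to Smart Meter Privacy}
\label{sec:meter}
\subsection{Optimal Energy Management}
In the smart meter model of \cite[Section V]{log}, $X_i$ is the energy demand, $Y_i$ is the supply from the grid, and $\mathcal X\subseteq\mathcal Y\subset[0,\infty)$. A renewable source with average rate $s>0$ covers the difference. Thus $d(x,y)=x-y$ for $y\le x$, and $d(x,y)=\infty$ otherwise. Let $F_j$ be the distribution function of $P_j$, and put
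\begin{equation*}
e_j\triangleq\int\big(F_{1-j}(x)-F_j(x)\big)^+\,dx,\qquad k_j\triangleq\max\{1,e_j/s\}.
\end{equation*}

\begin{corollary}
In the smart meter model, with or without knowledge of the hypothesis,
\begin{equation*}
\lim_{n\to\infty}\bR(n,\varepsilon,s)=\frac{(1-\varepsilon k_0)^+}{k_1},\qquad\lim_{n\to\infty}\alpha(n,s)=\min\Big\{\frac{p_0}{k_0},\frac{p_1}{k_1}\Big\}.
\end{equation*}
In particular, $\mu(s)=0$. The type II exponent is positive if and only if $\varepsilon e_0>s$.
\end{corollary}

\begin{IEEEproof}
A pmf $r$ with distribution function $F$ can be coupled with $P_j$ so that $Y\le X$ exactly when $F\ge F_j$. In that case, $c_j(r)=\frac1s\int(F-F_j)$. On $\Q_0\cap\Q_1$, both costs are minimized by $F=\max\{F_0,F_1\}$. Hence $\K=[e_0/s,\infty)\times[e_1/s,\infty)$, and $\Phi(u)=0$ exactly when $u\ge e_0/s$. Now apply Theorems \ref{th:exp}, \ref{th:lim}, \ref{th:unaware}, and \ref{th:bayes}, with $y_0=\min\mathcal X$.
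\end{IEEEproof}

\subsection{Example with Binary Demands}
Let $\mathcal X=\mathcal Y=\{0,2\}$, $\bar p=P_0(0)$, and $\tilde p=P_1(0)$, as in \cite{log}. Writing $\D_2$ for the binary divergence, Theorem \ref{th:exp} gives the exponent
\begin{equation*}
\Phi(1/\varepsilon)=\D_2\Big(\min\Big\{\tilde p,\ \bar p+\frac s{2\varepsilon}\Big\}\,\Big\|\,\tilde p\Big).
\end{equation*}
Take $s=0.4$. For $(\bar p,\tilde p)=(0.2,0.8)$, we have $\bR\to(1-3\varepsilon)^+$. The exponent is zero for $\varepsilon\le1/3$, is about $0.105$ at $\varepsilon=1/2$, and tends to $\theta(s)\approx0.382$ as $\varepsilon\to1$. For $(\bar p,\tilde p)=(0.8,0.2)$, the optimal memoryless policy of \cite{log} lets the type II probability of error decay with exponent $\D_2(0.8\|0.4)\approx0.335$. With the same budget, the mixtures (\ref{eq:mix}) keep it at or above $(1-\varepsilon)/3$ for every $n$, and this constant is optimal.

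\section{Conclusions}
We have evaluated the two multi-letter rates of \cite{log} and found the Neyman-Pearson exponent at every type I level. For finite distortion and any budget above the minimum, the exponents vanish, and the errors of an optimal randomized test converge to positive limits determined by two single-letter transport costs. One initial coin toss attains these limits. At second order, the MU can gain by deciding at a stopping time, and Theorem \ref{th:second} gives the exact gain for regular models. These conclusions rely on the budget being an expectation, as in \cite{log}: the optimal policies may exceed it on individual sequences. The second-order coefficient for non-regular models, and at the finitely many exceptional levels $\varepsilon$, is not determined here.

\appendix
\subsection{A Sufficient Condition for (R2)}
Assume (R1) and $P_0(\mathcal A)\ne P_1(\mathcal A')$ for all nonempty proper subsets $\mathcal A,\mathcal A'$. By linear programming duality, $c_0(r)$ is the maximum, over a fixed finite set of functions $f:\mathcal X\to\mathbb R$, of
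\begin{equation*}
\sum_xP_0(x)f(x)+\sum_yr(y)\min_x\{d_0(x,y)-f(x)\}.
\end{equation*}
View the support of an optimal coupling of $P_0$ and $\bar P_1$ as a bipartite graph on the supports of these two pmfs. This graph is connected. Otherwise, a component with vertex sets $\mathcal A$ and $\mathcal B$ would give $P_0(\mathcal A)=P_1\{x:y^*(x)\in\mathcal B\}\in(0,1)$. Complementary slackness therefore determines the maximizing $f$ at $r=\bar P_1$ up to an additive constant. All these maximizers give the same linear function of $r$, and $c_0$ equals this function near $\bar P_1$. The same argument applies to $c_1$ near $\bar P_0$.

\subsection{A Stopping Lemma}
Fix a bounded distribution with mean zero and variance one. For each $n$, let $\xi_1,\dots,\xi_n$ have this distribution and be adapted to a filtration $(\mathcal H_i)$, with $\xi_i$ independent of $\mathcal H_{i-1}$. Let $U$ be uniform on $[0,1]$ and independent of $\mathcal H_n$. Put $\mathcal F_i=\sigma(U)\vee\mathcal H_i$ and $Z_i=\xi_1+\dots+\xi_i$. Define
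\begin{equation*}
\Gamma_n(b,t)\triangleq\sup\big\{\E[Z_\tau\ind_\Ev]/\sqrt n:\Pr(\Ev)=b,\ \E[\tau|\Ev]=nt\big\},
\end{equation*}
where $\tau\in\{0,\dots,n\}$ is a stopping time and $\Ev\in\mathcal F_\tau$. We reduce the convergence of $\Gamma_n$ to the classical convergence of unconstrained stopping values, whose proof we include.

\begin{lemma}
\label{lem:stop}
The function $\Gamma_n(b,t)$ is non-decreasing in $t$. If $(b_n,t_n)\to(b,t)\in(0,1)^2$, then $\Gamma_n(b_n,t_n)\to\Gamma(b,t)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal T_n\subseteq[-1,1]^3$ be the set of all triples
\begin{equation*}
\big(\Pr(\Ev),\ \E[\tau\ind_\Ev]/n,\ \E[Z_\tau\ind_\Ev]/\sqrt n\big),
\end{equation*}
and let $\mathcal T$ be its Brownian counterpart. These sets are convex, because $U$ can be used to mix two rules. Replacing $\tau$ by $n$ while keeping $\Ev$ leaves the first and third coordinates unchanged. Mixing with this rule proves monotonicity.

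The support function of $\mathcal T_n$ at $\zeta\in\mathbb R^3$ is
\begin{equation*}
\sup_\tau\E\big[(\zeta_1+\zeta_2\tau/n+\zeta_3Z_\tau/\sqrt n)^+\big].
\end{equation*}
Rounding $\tau$ up to the grid $\{\lceil kn/m\rceil\}_{k=0}^m$ changes the expectation by at most $|\zeta_2|h+|\zeta_3|\sqrt h$, where $h=1/m+1/n$. The same holds for Brownian motion with $h=1/m$. On the grid, the value is given by $m$ steps of backward induction, and all value functions are $|\zeta_3|$-Lipschitz in the normalized position. By the central limit theorem, the normalized increments converge to $\mathcal N(0,1/m)$ in Wasserstein-1 distance. So for fixed $m$, the grid values converge to the Brownian grid value. Letting $m\to\infty$ shows that the support functions converge pointwise. Hence $\mathcal T_n\to\mathcal T$ in Hausdorff distance.

All these sets project onto the triangle $\{(b,y):0\le y\le b\le1\}$. Their upper boundaries are the functions $\Gamma_n(b,y/b)$ and $\Gamma(b,y/b)$. These are concave in $(b,y)$ and bounded by one in absolute value, so they are uniformly Lipschitz on compact subsets of the interior. Hausdorff convergence then implies uniform convergence on such subsets.
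\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:second}}
\begin{IEEEproof}
The letter $C$ denotes positive constants that do not depend on $n$. By (R1), each $c_j$ is a maximum of finitely many linear functions on the simplex. Moreover, $\ind\{y\ne y^*(x)\}\le Cd_j(x,y)$, so
\begin{equation}
\|r-\bar P_j\|_1\le Cc_j(r).
\label{eq:near}
\end{equation}

\emph{Step 1: Preliminary bounds.} Put $\lambda=(\varepsilon,B)$. The point $w^*$ is the unique minimizer of $\lambda\cdot w$ on $\K^+$, and $\lambda\cdot w^*=1$. By Lemma \ref{lem:common},
\begin{equation}
\bR(n,\varepsilon,s)-B=\sup_{w\in\K_n}\frac{1-\lambda\cdot w}{w_1}.
\label{eq:gap}
\end{equation}
By uniqueness, $\lambda$ lies in the interior of the inner normal cone of $\K^+$ at $w^*$. This cone is the sum of the normal cones of $\K$ and $[1,\infty)^2$, and the relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollaries 23.8.1 and 6.6.2]{rock}. Hence $\lambda=\kappa+\nu$, where
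\begin{itemize}
\item the minimizers of $\kappa\cdot w$ on $\K$ form the smallest face of $\K$ that contains $w^*$;
\item $\nu_j>0$ if $w_j^*=1$, and $\nu_j=0$ otherwise.
\end{itemize}
This face is a corner or an edge of the frontier, so $\kappa_0,\kappa_1>0$. With $L=\kappa\cdot w^*=\min_r\kappa\cdot c(r)$, we have
\begin{equation}
1-\lambda\cdot w=L-\kappa\cdot w-\sum_j\nu_j(w_j-1).
\label{eq:split}
\end{equation}

For the converse bounds, choose $w=w(n)\in\K_n$ with $\lambda\cdot w\le1$ that attains (\ref{eq:gap}) within $1/n$. These points are bounded, so $w\to w^*$ by Lemma \ref{lem:region}. Let $S,Q_0,Q_1$ be as in (\ref{eq:common}), and put $r_i=S(\cdot|Y^{i-1})$. Since $\D(S\|Q_j)\le\log w_j\le w_j-1$, the chain rule and the Pinsker and Cauchy-Schwarz inequalities give
\begin{equation}
\E_S\sum_i\|r_i-q_{j,i}\|_1\le\sqrt{2n(w_j-1)}.
\label{eq:pinsker}
\end{equation}
Lemma \ref{lem:policy} and $S\le w_jQ_j$ give $\E_S\sum_ic_j(q_{j,i})\le nw_j$. As $c_j$ is Lipschitz,
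\begin{equation}
\E_S\sum_ic_j(r_i)\le nw_j+C\sqrt{n(w_j-1)}.
\label{eq:cost}
\end{equation}

\emph{Step 2: Case (ii).} If $w_j^*=1$, put $\hat c_j=c_j$. If $w_j^*>1$, put $\hat c_j=c_j\ind\{c_j\ge\delta\}$ for a small constant $\delta>0$.

In the latter case, $z^j$ is not on the face exposed by $\kappa$. Otherwise, $w^*$ would lie inside the edge ending at $z^j$. Being a vertex of $\K^+$, it would have $w^*_{1-j}=1$, and waiting would occur. Thus $\kappa_{1-j}W_j=\kappa\cdot z^j>L$. By (\ref{eq:near}), we can fix $\delta$ so small that $c_j(r)<\delta$ implies $c_{1-j}(r)\ge\max\{\delta,L/\kappa_{1-j}\}$. It follows that
\begin{equation}
\kappa_0\hat c_0(r)+\kappa_1\hat c_1(r)\ge L\quad\textnormal{for all }r.
\label{eq:trunc}
\end{equation}

Fix $j$ with $w_j^*>1$. For large $n$, write $w_jQ_j=S+(w_j-1)S'$ with a pmf $S'$. Let $r_i'=S'(\cdot|Y^{i-1})$, chosen arbitrarily on $S'$-null histories, and define
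\begin{equation*}
\Lambda_i=(w_j-1)\frac{S'(Y^{i-1})}{S(Y^{i-1})},\qquad\eta_i=1-\sum_y\sqrt{r_i(y)r_i'(y)}.
\end{equation*}
Then $(1+\Lambda_i)q_{j,i}=r_i+\Lambda_ir_i'$, and Lemma \ref{lem:policy} gives $\E_S\sum_i(1+\Lambda_i)c_j(q_{j,i})\le nw_j$. We claim that
\begin{equation}
\hat c_j(r_i)-(1+\Lambda_i)c_j(q_{j,i})\le C\sqrt{\Lambda_i}\,\eta_i.
\label{eq:hell}
\end{equation}
We may assume that the left side is positive, so that $c_j(r_i)\ge\delta$. Let $f$ be a linear piece of $c_j$ that is active at $r_i$. The left side is at most $-\Lambda_i\ip f{r_i'}$, and also at most $c_j(r_i)$. It is therefore at most $C\min\{1,\Lambda_i\}\le C\sqrt{\Lambda_i}$. Its positivity forces $\ip f{r_i'}<0$, whereas $\ip f{r_i}\ge\delta$. So $\|r_i-r_i'\|_1$, and hence $\eta_i$, is bounded below by a positive constant. This proves (\ref{eq:hell}).

Since $\E_S[\sqrt{\Lambda_{i+1}}\,|Y^{i-1}]=\sqrt{\Lambda_i}(1-\eta_i)$, the sum $\E_S\sum_i\sqrt{\Lambda_i}\,\eta_i$ telescopes and is at most $\sqrt{w_j-1}$. Thus $\E_S\sum_i\hat c_j(r_i)\le nw_j+C$. Using (\ref{eq:cost}) for an index with $w_j^*=1$, we obtain from (\ref{eq:split}) and (\ref{eq:trunc}) that
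\begin{equation*}
1-\lambda\cdot w\le\frac Cn+\sum_{j:w_j^*=1}\left(C\sqrt{\frac{w_j-1}n}-\nu_j(w_j-1)\right).
\end{equation*}
Each term of the sum is at most $C^2/(4\nu_jn)$. Together with $\bR\ge B$, this proves (ii).

\emph{Step 3: Converse for case (i).} Steps 3 and 4 concern only the quantity $1-\lambda\cdot w$ and are symmetric in the hypotheses. We may therefore take $j=1$. Write $w^*=(1,v)$, $W=W_1$, $g=g_1$, and $\sigma=\sigma_1$.

Apply the minimax theorem to $L=\min_r\kappa\cdot c(r)$, writing each $c_j$ as a maximum over a polytope of linear functions. This gives $f_0,f_1:\mathcal Y\to\mathbb R$ with $\ip{f_j}r\le c_j(r)$ for all pmfs $r$, and $\kappa_0f_0+\kappa_1f_1\ge L$ pointwise. By lowering $f_1$, we may assume that
\begin{equation}
\kappa_0f_0+\kappa_1f_1=L.
\label{eq:pot}
\end{equation}
Since $\kappa\cdot c(\bar P_1)=\kappa_0W=L$, both linear bounds are tight at $\bar P_1$. By (R2), $\ip{g-f_0}r$ is non-negative near $\bar P_1$ and zero at $\bar P_1$. Hence, on the support of $\bar P_1$,
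\begin{equation}
f_0=g,\qquad\kappa_1f_1=\kappa_0(W-g).
\label{eq:ident}
\end{equation}
The pmf $\bar P_0$ has the same support, and $\ip g{\bar P_0}\le c_0(\bar P_0)=0<W=\ip g{\bar P_1}$. So $g$ is not constant on this support, and $\sigma>0$. Under $h_1$, let $Z_i$ be the random walk with increments
\begin{equation}
\xi_i=\big(W-g(y^*(X_i))\big)/\sigma.
\label{eq:xi}
\end{equation}

Realize $Q_1$ by its canonical policy under $h_1$. Let $U$ be an independent uniform variable, and let $\mathcal F_i=\sigma(U,X^i,Y^i)$. The event $\Ev=\{U\le S(Y^n)/(w_1Q_1(Y^n))\}$ has probability $1/w_1$, and $Y^n$ has pmf $S$ given $\Ev$. Define
\begin{equation*}
N_i=\sum_{k\le i}\big(f_1(Y_k)-\ip{f_1}{q_{1,k}}\big),\qquad G_i=\sum_{k\le i}c_1(q_{1,k}).
\end{equation*}
Then $N$ is a martingale, $\E[N_n^2]\le Cn$, and $\E[G_n]\le n$. Using (\ref{eq:cost}) and $w_0\to1$ in the first line below, we have
\begin{align*}
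\E_S\sum_if_0(Y_i)&\le nw_0+o(\sqrt n),\\
\E_S\sum_if_1(Y_i)&\le w_1\E[(N_n+G_n)\ind_\Ev]\le nw_1+w_1\E[N_n\ind_\Ev]-w_1\E[G_n\ind_{\Ev^c}].
\end{align*}
Combining these bounds by (\ref{eq:pot}) and using (\ref{eq:split}) gives
\begin{equation}
0\le n(1-\lambda\cdot w)\le\kappa_1w_1\big(\E[N_n\ind_\Ev]-\E[G_n\ind_{\Ev^c}]\big)+o(\sqrt n).
\label{eq:key}
\end{equation}
In particular, $\E[G_n\ind_{\Ev^c}]=O(\sqrt n)$. A nearly optimal policy thus spends almost none of its budget outside $\Ev$.

Let $\tau$ be the first $i\le n$ with $G_i>n^{3/4}$, and let $\tau=n$ if there is none. Then $G_\tau\le n^{3/4}+C$. The event $\Ev'=\Ev\cup\{\tau<n\}$ belongs to $\mathcal F_\tau$, and Markov's inequality gives $\Pr(\Ev'\setminus\Ev)=O(n^{-1/4})$. By the Cauchy-Schwarz inequality and optional stopping,
\begin{equation*}
\E[N_n\ind_\Ev]=\E[N_n\ind_{\Ev'}]+o(\sqrt n)=\E[N_\tau\ind_{\Ev'}]+o(\sqrt n).
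\end{equation*}
By (\ref{eq:ident}), the $k$th increment of the martingale $\kappa_1N_i-\kappa_0\sigma Z_i$ is the conditionally centered version of $\kappa_1(f_1(Y_k)-f_1(y^*(X_k)))$. Its conditional variance is at most a constant times $\Pr(Y_k\ne y^*(X_k)|\mathcal F_{k-1})$, and hence at most $Cc_1(q_{1,k})$. The second moment of this martingale at time $\tau$ is therefore $O(n^{3/4})$. Now (\ref{eq:key}) yields
\begin{equation}
\sqrt n\,(1-\lambda\cdot w)\le\kappa_0\sigma w_1\Gamma_n(b_n,t_n)+o(1),
\label{eq:conv}
\end{equation}
where $b_n=\Pr(\Ev')\to1/v$ and $t_n=\E[\tau|\Ev']/n$.

It remains to bound $t_n$. As $\tau$ is a function of $Y^n$, we have $t_n=\E_S[\tau]/n+o(1)$. By (\ref{eq:near}), (\ref{eq:pinsker}), and the bound on $G_\tau$,
\begin{equation*}
\E_S\sum_{i\le\tau}\|r_i-\bar P_1\|_1=o(n).
\end{equation*}
Choose $\kappa'\ge0$ such that the vertex $z'$ is the unique minimizer of $\kappa'\cdot z$ on $\K$. Every term $\kappa'\cdot(c(r_i)-z')$ is non-negative. Using (\ref{eq:cost}) and dropping the terms with $i>\tau$, we get
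\begin{equation*}
\kappa'\cdot(w-z')+o(1)\ge\frac1n\E_S\sum_i\kappa'\cdot(c(r_i)-z')\ge t_n\,\kappa'\cdot(z^1-z')-o(1).
\end{equation*}
By (\ref{eq:t}), the left side tends to $t\,\kappa'\cdot(z^1-z')$. Hence $\limsup_nt_n\le t$. Lemma \ref{lem:stop} gives $\Gamma_n(b_n,t_n)\le\Gamma_n(b_n,\max\{t_n,t\})\to\Gamma(1/v,t)$. So (\ref{eq:conv}) implies
\begin{equation}
\limsup_{n\to\infty}\sqrt n\,(1-\lambda\cdot w)\le\kappa_0\sigma v\,\Gamma(1/v,t).
\label{eq:target}
\end{equation}

\emph{Step 4: Achievability for case (i).} Write $z'=(u',v')=c(r^\circ)$ for a pmf $r^\circ$. By (\ref{eq:t}) and $\kappa\cdot z'=\kappa\cdot z^1$,
\begin{equation*}
tW+(1-t)u'=1,\qquad(1-t)v'=v,\qquad\kappa_0(W-u')=\kappa_1v'.
\end{equation*}
Fix $0<\chi<\sigma v\Gamma(1/v,t)/(W-u')$. Now set $t_n=t+\chi/\sqrt n$ and $b_n=1/((1-t_n)v')$, so that $b_n\to1/v$. Apply Lemma \ref{lem:stop} to the walk (\ref{eq:xi}), with $\mathcal H_i$ generated by $y^*(X_1),\dots,y^*(X_i)$. It provides a stopping time $\tau$ and an event $\Ev\in\mathcal F_\tau$ with
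\begin{equation*}
\Pr(\Ev)=b_n,\qquad\E[\tau|\Ev]=nt_n,\qquad\E[Z_\tau\ind_\Ev]=\sqrt n\,\big(\Gamma(1/v,t)+o(1)\big).
\end{equation*}

Under $h_1$, let the MU output $y^*(X_i)$ up to time $\tau$. If $\Ev$ occurs, it uses an optimal coupling of $P_1$ and $r^\circ$ in every later slot. Otherwise, it continues to output $y^*(X_i)$. The expected sum of $d_1$ is $b_nn(1-t_n)v'=n$. Let $S$ be the pmf of $Y^n$ given $\Ev$, so that $S\le Q_1/b_n$. We show that the MU can produce $Q_0=S$ within its budget under $h_0$.

Let $\tilde r_i$ be the conditional pmf of $Y_i$ given $(U,Y^{i-1})$ under $\Pr(\cdot|\Ev)$. The event $\{i\le\tau\}$ is determined by $(U,Y^{i-1})$, and $\tilde r_i=r^\circ$ for $i>\tau$. The chain rule for the divergence of $\Pr(\cdot|\Ev)$ from $\Pr$ gives
\begin{equation*}
\E\Big[\sum_{i\le\tau}\D(\tilde r_i\|\bar P_1)\,\Big|\,\Ev\Big]\le\log\frac1{b_n}.
\end{equation*}
By (R2) and Pinsker's inequality, $c_0(r)\le\ip gr+C\D(r\|\bar P_1)$ for all $r$. Convexity of $c_0$ then gives
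\begin{align*}
\E_S\sum_ic_0\big(S(\cdot|Y^{i-1})\big)&\le\E\Big[\sum_ic_0(\tilde r_i)\,\Big|\,\Ev\Big]\\
&\le\E\Big[\sum_{i\le\tau}g(Y_i)\,\Big|\,\Ev\Big]+n(1-t_n)u'+C\\
&=nt_nW-\frac\sigma{b_n}\E[Z_\tau\ind_\Ev]+n(1-t_n)u'+C\\
&=n+\sqrt n\,\big(\chi(W-u')-\sigma v\Gamma(1/v,t)+o(1)\big).
\end{align*}
This is at most $n$ for large $n$. By Lemma \ref{lem:policy}, $w=(1,1/b_n)\in\K_n$. Since $\lambda_1=\kappa_1$, this point satisfies
\begin{equation*}
\sqrt n\,(1-\lambda\cdot w)=\kappa_1v'\chi=\kappa_0(W-u')\chi.
\end{equation*}
Letting $\chi$ increase to its upper limit matches (\ref{eq:target}).

Finally, $\kappa\cdot z^1=\kappa\cdot w^*$ gives $\kappa_0=\lambda_1v/(W-1)$. For either value of $j$, the constant in (\ref{eq:target}) is therefore $\lambda_j(w_j^*)^2\sigma_j\Gamma(1/w_j^*,t)/(W_j-1)$. By (\ref{eq:gap}), it must be divided by $w_1^*$. For $j=0$, we have $w_1^*=1$ and $\lambda_0=\varepsilon$. For $j=1$, we have $\lambda_1w_1^*=1-\varepsilon$. This proves (i).
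\end{IEEEproof}

\end{document}
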